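# Reducing stationary time series to i.i.d. samples by reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stationary ergodic time series are i.i.d. sequences read in a different order. A series is a stationary rearrangement of an i.i.d. sequence if and only if changing an arbitrarily small fraction of its terms can make the mutual information between its present and its past finite. For every stationary ergodic series, the fraction that has to be changed equals the limiting $\bar d$-distance between the block-shuffled series and an i.i.d. sequence. No mixing is involved. The criterion is met by every ergodic series with conditional densities, and by an ergodic Gaussian series exactly when its spectral density is almost everywhere positive. When it is met, the first $n$ observations are an i.i.d. sample up to their order and $o(n)$ exceptions. Consequences are given for classification, density estimation, the three-sample problem and clustering.

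## 1 Introduction

Most of what is known about learning methods has been proved for independent and identically distributed (i.i.d.) samples, while much of the data they are applied to comes as time series. The usual practice is to ignore the order of the observations, or to shuffle them, and to proceed as if they were independent.

Ryabko and Mary [24] justified this practice for one family of methods. Using the uniform ergodic theorem of [2], they showed that empirical risk minimization over classes of finite VC dimension solves the three-sample problem and clustering for all stationary ergodic series. Their argument does not reach nearest-neighbour rules or kernel estimates, and there are real obstacles. Under ergodicity alone there is no consistent density estimate [1] and no Bayes-consistent classifier [20]. Even the law of large numbers for the shortest path through the sample fails [3]. Such methods have therefore mostly been studied one at a time, under mixing conditions.

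In this work we ask a question about the data themselves: when *is* a time series an i.i.d. sequence read in a different order? We require the reordering to be stationary, so that almost all of the first $n$ observations stay among the first $n$. A positive answer for a series then transfers to it every i.i.d. limit theorem for statistics that ignore the order of the sample and tolerate $o(n)$ changes.

We give a complete answer in terms of one number $\kappa\in[0,1]$. It is the fraction of terms that must be changed to make the mutual information between the present and the past finite. We show that $\kappa$ is also the fraction of terms that cannot be matched to an i.i.d. sequence, and the distance to independence that remains after shuffling in long blocks (Theorem 1). When $\kappa=0$ the matching can be made exact, with no term left out on either side (Theorem 2). This happens, for example, when arbitrarily weak Gaussian noise is added to any real-valued ergodic signal. It also happens for some series that are perfectly predictable from their past.

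The construction has three ingredients. The first is the representation of a random variable as the first point of a Poisson process under a growing multiple of its conditional density. The second is a last-in, first-out rule that fits the regions so swept out into a stationary tiling, without looking at the future. The third is an information inequality that splits a series with $\kappa=0$ into countably many layers, each having conditional densities given its own past and all the earlier layers.

The first ingredient is known. Tsirelson [25, Lemma 1.2] used it to show that a sequence whose conditional densities have divergent sum is a permutation of an i.i.d. sequence. His permutation is not stationary, and it can even change the marginal distribution. The same device is the method of soft local times of Popov and Teixeira [22]. It was used in [5] to compare, in total variation, the occupation fields of i.i.d. sequences and of Markov chains with Hölder transition densities close to 1. A related coupling embeds a sequence with bounded conditional densities in a larger i.i.d. sample [14]. For finite alphabets Theorem 2 is the classical fact, used in Dye's theory [9], that sets of equal measure in an ergodic system can be matched along orbits. Matching by brackets goes back to Meshalkin [19]. On the statistical side, Györfi [13] used conditional densities in place of mixing for density estimation, and Nobel and Dembo [21] transferred uniform laws of large numbers to $\beta$-mixing series. To our knowledge, the criterion, the identity of Theorem 1 and the stationary rearrangement for general alphabets are new.

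**Organisation.** Section 2 fixes the notation. The main results are stated in Section 3 and proved in Section 4. In Section 5 we calculate $\kappa$ for several classes of series. Section 6 transfers i.i.d. methods to time series, and Section 7 treats the three-sample problem and clustering. Section 8 gives a finite-sample bound.

## 2 Notation and definitions

All alphabets are standard Borel spaces, and $*$ is an extra blank symbol. Processes are indexed by $\mathbb Z$. We write $X_{a..b}$ for $(X_a,\dots,X_b)$, $X_{<t}$ for the past before $t$, and $\mathcal L(\cdot)$ for a law. Throughout, $X$ is a stationary ergodic process with alphabet $\mathcal X$ and marginal $P=\mathcal L(X_0)$.

A *joining* of stationary processes is a coupling under which they are jointly stationary. Put
$$\bar d(U,V):=\inf\Pr(U_0\ne V_0),$$
where the infimum is over joinings. The values must agree exactly, even if the alphabet is continuous. We use the following standard facts.

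- Joinings that share a process can be glued along it, by making them conditionally independent given that process.
- An ergodic process in a joining keeps its law in almost every ergodic component of the joining. Adjoining an independent i.i.d. process preserves ergodicity.
- (Mass transport.) Let $A\subset\mathbb Z$ be a random set and $\sigma:A\to\mathbb Z$ a random injection. If $A$ and the displacements $\sigma(t)-t$ are jointly stationary, then $\Pr(0\in A)=\Pr(0\in\sigma(A))$.

Let $K(\xi\|\nu)$ be the Kullback–Leibler divergence of $\mathcal L(\xi)$ from a probability measure $\nu$, and let $I(\cdot\,;\cdot)$ denote mutual information. The expected divergence of the conditional law of $\xi$ given a $\sigma$-algebra $\mathcal G$ is
$$K(\xi\,|\,\mathcal G\,\|\,\nu)=I(\xi;\mathcal G)+K(\xi\|\nu).$$
It increases with $\mathcal G$ and is continuous along increasing sequences of $\sigma$-algebras [11].

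For a stationary process $V$ put $I(V):=I(V_0;V_{<0})$. The chain rule gives
$$\sup_n\frac1nK(V_{1..n}\|\nu^n)=K(V_0\,|\,V_{<0}\,\|\,\nu)=I(V)+K(V_0\|\nu).\tag{1}$$
Thus $I(V)<\infty$ if and only if $K(V_{1..n}\|\nu^n)=O(n)$ for some $\nu$. A sufficient condition is that $\mathcal L(V_{1..n})\le C^n\nu^n$ for some $C$ and all $n$.

**Lemma 1.** *Let $V$ be stationary with $I(V)<\infty$.*

*(i) If $F$ is finite-valued and jointly stationary with $V$, and $U_t=\varphi(V_t,F_t)$ for a measurable $\varphi$, then $I(U)<\infty$.*

*(ii) Almost every ergodic component of $V$ has finite $I$.*

*(iii) Suppose that $V_t=(A_t,B_t)$, where at least one of $A_t,B_t$ is always blank. Then the conditional law of $B_0$ given $B_{<0}$ and the whole process $A$ is a.s. absolutely continuous with respect to $\mathcal L(B_0)$.*

*Proof.* (i) Give the $m$ values of $F$ the uniform reference measure. Adjoining $F_{1..n}$ adds at most $n\log m$ to the divergence, and applying $\varphi$ cannot increase it.

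(ii) By the ergodic theorem, the ergodic component is a function of $V_{<0}$. Hence $K(V_0|V_{<0}\|\nu)$ is the average of the same quantity over the components. It is finite for $\nu=\mathcal L(V_0)$.

(iii) Let $\nu_A=\frac12(\mathcal L(A_0)+\delta_*)$, and define $\nu_B$ likewise. Then
$$\mathcal L(V_0)\le\mathcal L(A_0)\times\delta_*+\delta_*\times\mathcal L(B_0)\le4\,\nu_A\times\nu_B .$$
Use (1), and then the chain rule, revealing first $A_{1..n}$ and then $B_1,\dots,B_n$. For $n>2r$ we get
$$n\,(I(V)+\log4)\ge K\big(V_{1..n}\|(\nu_A\times\nu_B)^n\big)\ge(n-2r)\,I(B_0;A_{-r..r},B_{-r..-1}).$$
Letting $n\to\infty$ and then $r\to\infty$ gives $I(B_0;A,B_{<0})<\infty$, which implies the statement. ∎

## 3 The distance from a time series to an i.i.d. sample

There are three ways to measure how far $X$ is from an i.i.d. sample. The first involves no reordering.

**Definition 1** (singular fraction). Put
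$$\kappa(X):=\inf\{\bar d(X,V):\ V\text{ is stationary, }\mathcal X\text{-valued, and }I(V)<\infty\}.$$

**Definition 2** (matching, rearrangement). A *matching* of $X$ with a stationary process $W$ is a coupling of the two, together with a random set $S\subset\mathbb Z$ and a random injection $\sigma:S\to\mathbb Z$, such that
$$X_t=W_{\sigma(t)}\quad\text{for all }t\in S,$$
and such that $X$, $W$, $S$ and the displacements $\sigma(t)-t$ are jointly stationary. Its *loss* is $\Pr(0\notin S)$. If there is a matching with loss 0, we call $X$ a *rearrangement* of $W$.

By mass transport, in a rearrangement $\sigma$ is a bijection of $\mathbb Z$ and $W$ has marginal $P$.

**Definition 3** (shuffled series). Cut $\mathbb Z$ into consecutive blocks of length $M$ with a uniformly random offset. Let $\pi$ permute each block uniformly, independently of the other blocks and of $X$. Put $X^{(M)}_t:=X_{\pi(t)}$.

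**Theorem 1.** *Let $X$ be stationary ergodic, and let $W$ be i.i.d. with the same marginal. Then*
$$\inf\{\text{loss of a matching of }X\text{ with }W\}=\lim_{M\to\infty}\bar d(X^{(M)},W)=\kappa(X).$$

**Theorem 2.** *A stationary ergodic series $X$ is a rearrangement of an i.i.d. sequence if and only if $\kappa(X)=0$.*

**Remark.** Theorem 1 can be expressed through the distance $d_{\mathcal H}(U,W)=\sup_{h\in\mathcal H}|\mathbf Eh(U)-\mathbf Eh(W)|$ used in [24]. Let $\mathcal H_n$ consist of the universally measurable functions on $\mathcal X^n$ that change by at most $1/n$ when one argument is changed. For stationary $U$ and $W$,
$$\bar d(U,W)=\lim_n d_{\mathcal H_n}(U_{1..n},W_{1..n}).$$
Indeed, by duality [26, Theorem 1.14], $d_{\mathcal H_n}$ is the least expected fraction of disagreements in a coupling of the $n$-blocks, so it is at most $\bar d$. Conversely, concatenate independent copies of optimal couplings, randomize the origin, and take a weak limit along a subsequence. The result is a joining, and the probability of the open set $\{U_0\ne W_0\}$ does not increase in the limit.

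Thus $\kappa(X)$ is exactly the largest asymptotic bias, over all statistics with these bounded differences, that comes from treating well-shuffled data as i.i.d.

## 4 Constructing the rearrangement

We begin with the tiling. Think of time as being pushed onto a stack at unit rate, with an amount $a_t$ taken off the top at each integer $t$. The next lemma says that, if $a_t$ has mean 1, the pieces taken off tile the time axis.

Given numbers $a_t\ge0$, let $H:\mathbb R\to\mathbb R$ be the right-continuous function that vanishes at 0, has slope 1 between integers, and jumps by $-a_t$ at each integer $t$. For $v\ge0$ put
$$\psi_t(v):=\sup\{s<t:\ H(s)\le H(t-)-v\},\qquad \sup\emptyset:=-\infty .$$
Note that $\psi_t(v)\le t$, and that $\psi_t(v)-t$ is a fixed measurable function of $v$ and $a_{t-1},a_{t-2},\dots$

**Lemma 2.** *If $(a_t)$ is stationary ergodic with mean 1, then almost surely, for all measurable $b\ge0$ on $\mathbb R\cup\{-\infty\}$,*
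$$\sum_{t\in\mathbb Z}\int_0^{a_t}b(\psi_t(v))\,dv=\int_{\mathbb R}b(s)\,ds .$$

*Proof.* Discard the countably many levels $H(t)$ and $H(t-)$, $t\in\mathbb Z$. Any other level $y$ is crossed upwards at the times $s$ with $H(s)=y$, and downwards at the integers $t$ with $H(t)<y<H(t-)$. The crossings of a given level are locally finite and alternate in direction.

Parametrize upcrossings by $s\in\mathbb R$, and downcrossings by $t$ and $v=H(t-)-y\in(0,a_t)$. In both parametrizations, the Lebesgue measure of a set of crossings is the integral over $y$ of the number of its crossings at level $y$. The point $\psi_t(v)$ is the upcrossing that immediately precedes $(t,v)$ at the same level, or $-\infty$ if there is none. It therefore suffices to show that two sets are null: the downcrossings with no predecessor, and the upcrossings with no successor.

Each level has at most one crossing of each of these kinds. So their total measure $m_n$ in the time interval $(0,n]$ is at most $4\sup_{[0,n]}|H|$, which is $o(n)$ by the ergodic theorem. But $m_n$ is the $n$th partial sum of a nonnegative stationary sequence. By the ergodic theorem again, that sequence vanishes a.s. ∎

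In the next lemma, all the objects are defined on an ergodic system with invertible shift $T$. A *stationary filtration* is an increasing family $\mathcal G_t=T^{-t}\mathcal G_0$.

**Lemma 3.** *Let $B_t=B_0\circ T^t$ take values in $\mathcal X\cup\{*\}$, let $S=\{t:B_t\ne*\}$, and let $Q$ be the restriction of $\mathcal L(B_0)$ to $\mathcal X$. Let $(\mathcal G_t)$ be a stationary filtration such that $\{t\in S\}\in\mathcal G_t$ and $B_t$ is $\mathcal G_{t+1}$-measurable. Suppose that on $\{t\in S\}$ the conditional law of $B_t$ given $\mathcal G_t$ has a density $g_t$ with respect to $Q$. Let $(\xi_t)$ be i.i.d. exponential variables with mean 1, independent of everything else.*

*Then there are real random variables $\tau_t$, $t\in S$, such that*
$$\Pi:=\sum_{t\in S}\delta_{(B_t,\tau_t)}$$
*is a Poisson process on $\mathcal X\times\mathbb R$ with intensity $Q\times\mathrm{Leb}$, independent of $\bigcap_t\mathcal G_t$. The $\tau_t$ are measurable with respect to $\bigvee_t\mathcal G_t$ and $\xi$, and the displacements $\tau_t-t$ are jointly stationary with the system.*

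*Proof.* Take jointly measurable versions $g_t=g_0\circ T^t$, with $g_t=0$ for $t\notin S$. For $Q$-almost every $x$ we have $\mathbf Eg_0(x)=1$, so Lemma 2 applies to $a_t=\xi_tg_t(x)$. Denote the resulting maps by $\psi^x_t$, and put
$$\ell_t(x,u):=\psi_t^x\big(u\,g_t(x)\big),\qquad\tau_t:=\ell_t(B_t,\xi_t).$$
These variables have the stated measurability and stationarity. Moreover, the function $\ell_t$ is measurable with respect to $\mathcal G'_t:=\mathcal G_t\vee\sigma(\xi_{<t})$.

For a measurable $b:\mathcal X\times(\mathbb R\cup\{-\infty\})\to[0,1]$ define
$$c_t(u):=\int b\big(x,\ell_t(x,u)\big)\,g_t(x)\,Q(dx).$$
Let $b_t:=b(B_t,\tau_t)$ for $t\in S$, and $b_t:=0$ otherwise. By Lemma 2 and Fubini's theorem, almost surely
$$\sum_t\int_0^{\xi_t}c_t(u)\,du=\int_{\mathcal X\times\mathbb R}b\;dQ\,ds .\tag{2}$$
We have $\mathbf E(b_t|\mathcal G_t',\xi_t)=c_t(\xi_t)$, and $\xi_t$ is independent of $\mathcal G'_t$. Hence
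$$\mathbf E\,b_t=\mathbf E\int_0^\infty c_t(u)e^{-u}du=\mathbf E\int_0^{\xi_t}c_t(u)\,du .\tag{3}$$
Together, (2) and (3) show that the $\tau_t$ are a.s. finite and that $\Pi$ has mean measure $Q\times\mathrm{Leb}$.

To identify the law of $\Pi$ we use an exponential martingale, as in Watanabe's characterization of the Poisson process [27]. Suppose that $\sup b<1$ and that $b$ vanishes outside $\mathcal X\times[-m,m]$, where $m\in\mathbb N$. Put
$$Z_t:=(1-b_t)\exp\int_0^{\xi_t}c_t(u)\,du .$$
This variable is $\mathcal G'_{t+1}$-measurable. Since $c_t\le\sup b<1$,
$$\mathbf E(Z_t|\mathcal G'_t)=\int_0^\infty(1-c_t(u))\exp\Big(-\int_0^u(1-c_t(v))\,dv\Big)du=1 .$$
For $t<-m$ we have $b_t=0$ and $c_t=0$, because $\ell_t\le t$. The products $\prod_{t=-m}^nZ_t$ form a martingale, which by (2) is bounded by $e^{2m}$. Letting $n\to\infty$ and using (2) again, we obtain
$$\mathbf E\Big(\prod_{t\in S}\big(1-b(B_t,\tau_t)\big)\,\Big|\,\bigcap_t\mathcal G_t\Big)=\exp\Big(-\int b\;dQ\,ds\Big).$$
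The right-hand side is the generating functional of the Poisson process with intensity $Q\times\mathrm{Leb}$. This proves both the law and the independence. ∎

**Lemma 4.** *Let $\Pi$ be a Poisson process on $\mathcal X\times\mathbb R$ with intensity $P\times\mathrm{Leb}$. Its points can be numbered bijectively by $\mathbb Z$, in a way that commutes with integer shifts of time, so that their $\mathcal X$-coordinates form an i.i.d. sequence with marginal $P$.*

*Proof.* Put an opening bracket at the time of each point and a closing bracket at each integer. The difference between the numbers of opening and closing brackets, read at integer times, is a centred nondegenerate random walk. It is unbounded above and below in both directions of time, so the usual pairing of brackets leaves none unpaired. Give each point the integer it is paired with. The numbering depends only on the times, and given the times the $\mathcal X$-coordinates are i.i.d. with law $P$. ∎

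We also note that *the infimum in Definition 1 can be restricted to ergodic joinings $(X,V)$*. Indeed, in almost every ergodic component of a given joining $X$ keeps its law, and $V$ has finite $I$ by Lemma 1(ii). The probability of $\{X_0\ne V_0\}$ is the average of its values over the components.

*Proof of Theorem 1.* We prove three inequalities.

*Step 1: $\kappa(X)\le\bar d(X^{(M)},W)$ for every $M$.* Take a joining of $X^{(M)}$ and $W$, and glue it to $(X,\pi,X^{(M)})$. Put $V_t:=W_{\pi^{-1}(t)}$. Since $X_t=X^{(M)}_{\pi^{-1}(t)}$, mass transport gives
$$\Pr(V_0\ne X_0)=\Pr(W_0\ne X^{(M)}_0).$$
The vector $(\pi^{-1}(1),\dots,\pi^{-1}(n))$ has distinct entries and at most $(2M)^n$ possible values. A union bound over these values gives $\mathcal L(V_{1..n})\le(2M)^nP^n$, so $I(V)<\infty$.

*Step 2: $\limsup_M\bar d(X^{(M)},W)$ is at most the loss of any matching.* Take a matching and an independent partition into blocks as in Definition 3. Call $t$ *good* if $t\in S$ and $\sigma(t)$ lies in the block of $t$. As $M\to\infty$, the probability that 0 is good tends to $\Pr(0\in S)$.

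In each block, extend the restriction of $\sigma$ to the good times to a permutation $\theta$ of the block, pairing the remaining positions in increasing order. Let $\pi$ be an independent uniform permutation of each block. Then $\theta^{-1}\pi$ is also such a permutation. So $(X_{\theta^{-1}\pi(t)})_t$ has the law of $X^{(M)}$, and $(W_{\pi(t)})_t$ has the law of $W$. These two processes are jointly stationary, and they agree at $t$ whenever $\theta^{-1}\pi(t)$ is good. The claim follows by mass transport.

*Step 3: there are matchings with loss less than $\kappa(X)+\varepsilon$.* Take an ergodic joining $(X,V)$ with $I(V)<\infty$ and $\Pr(X_0\ne V_0)<\kappa(X)+\varepsilon$. Let $S=\{t:X_t=V_t\}$. Let $B_t=X_t$ on $S$ and $B_t=*$ elsewhere.

By Lemma 1(i), $I(B)<\infty$. Hence the conditional law of $B_0$ given $B_{<0}$ is absolutely continuous with respect to $\mathcal L(B_0)$. This remains true after conditioning further on $\{0\in S\}$. So Lemma 3 applies with $\mathcal G_t=\sigma(B_{<t},\mathbb I_{t\in S})$.

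Add to $\Pi$ an independent Poisson process with intensity $(P-Q)\times\mathrm{Leb}$, and obtain $W$ from the sum by Lemma 4. For $t\in S$, let $\sigma(t)$ be the number given to the point $(X_t,\tau_t)$. This is the required matching. ∎

*Proof of Theorem 2.* Necessity follows from Theorem 1. Suppose that $\kappa(X)=0$.

*Layers.* Choose ergodic joinings $(X,V^j)$, $j\ge1$, with $I(V^j)<\infty$ and $\Pr(X_0\ne V_0^j)\le2^{-j}$. Glue them along $X$ and pass to an ergodic component in which all these pairs keep their laws. By the Borel–Cantelli lemma, the *layer*
$$L_t:=\min\{j\ge 1:\ V^i_t=X_t\text{ for all }i\ge j\}$$
is a.s. finite. Define
$$A^j_t:=\begin{cases}(X_t,L_t)&\text{if }L_t<j,\\ *&\text{otherwise,}\end{cases}\qquad B^j_t:=\begin{cases}X_t&\text{if }L_t=j,\\ *&\text{otherwise.}\end{cases}$$
If $L_t\le j$ then $X_t=V^j_t$. So $(A^j_t,B^j_t)$ is a function of $V^j_t$ and of the finite-valued variable $\min(L_t,j+1)$. By Lemma 1(i) and (iii), the conditional law of $B^j_0$ given $A^j$ and $B^j_{<0}$ is absolutely continuous with respect to $\mathcal L(B^j_0)$.

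*Embedding the layers.* Take independent exponential sequences $\xi^1,\xi^2,\dots$ Apply Lemma 3 to $B^j$, with $\xi=\xi^j$ and
$$\mathcal G^j_t:=\sigma\big(A^j,\ \xi^1,\dots,\xi^{j-1},\ B^j_{<t},\ \mathbb I_{L_t=j}\big).$$
It gives a Poisson process $\Pi_j=\sum_{t:L_t=j}\delta_{(X_t,\tau_t)}$ with intensity $Q_j\times\mathrm{Leb}$, where $Q_j=\Pr(X_0\in\cdot\,,\,L_0=j)$.

The processes $\Pi_1,\dots,\Pi_{j-1}$ are functions of $A^j$ and $\xi^1,\dots,\xi^{j-1}$. They are therefore measurable with respect to $\bigcap_t\mathcal G^j_t$, and $\Pi_j$ is independent of them. Since $\sum_jQ_j=P$, the sum
$$\sum_j\Pi_j=\sum_{t\in\mathbb Z}\delta_{(X_t,\tau_t)}$$
is a Poisson process with intensity $P\times\mathrm{Leb}$. Lemma 4 now gives a matching with $S=\mathbb Z$. ∎

## 5 Calculating $\kappa$

Below, $\beta$-mixing means absolute regularity. That is, the total variation distance $\beta(q)$ between the joint law of $X_{\le-q}$ and $X_{\ge1}$ and the product of their laws tends to 0. No rate is assumed.

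**Theorem 3.** *Let $X$ be stationary ergodic.*

*(a) If the conditional law of $X_0$ given $X_{<0}$ a.s. has a density with respect to a fixed $\sigma$-finite measure, then $\kappa(X)=0$.*

*(b) If $Y$ is finite-valued and $(X,Y)$ is stationary ergodic, then $\kappa((X,Y))=\kappa(X)$.*

*(c) If $\kappa(X)=0$ then $\mathcal L(X_{1..k})\ll P^k$ for all $k$. For $\beta$-mixing $X$ the converse also holds.*

*(d) Let $X$ be real Gaussian with positive variance. Let $f$ be the density of the absolutely continuous part of its spectral measure with respect to the uniform probability $\lambda$ on the circle. Then*
$$\kappa(X)=\lambda\{f=0\}.$$

*(e) If $P$ has no atoms and $X_{t+1}=\varphi(X_t)$ for a measurable $\varphi$, then $\kappa(X)=1$.*

Part (a) covers all ergodic series with countable alphabets and all ergodic Markov chains with transition densities. It covers any ergodic signal plus independent i.i.d. noise with a density, as well as the noisy irrational rotations in the experiments of [24], which are not mixing.

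Part (d) shows that the criterion lies strictly between the conditions in (a) and (c). The Gaussian series with $f(\omega)=e^{-1/|\omega|}$ is determined by its past, since $\int\log f\,d\lambda=-\infty$. Yet it is a rearrangement of an i.i.d. sequence. A band-limited Gaussian series has finite-dimensional densities of all orders, but is not such a rearrangement. The number $\lambda\{f>0\}$ also appears as the information dimension rate of a Gaussian process [10].

*Proof.* (a) If $p$ is the conditional density, then $P$ has density $\mathbf Ep$, and $p/\mathbf Ep$ is a conditional density with respect to $P$. Lemma 3, with $B=X$ and $\mathcal G_t=\sigma(X_{<t})$, and Lemma 4 give a matching with loss 0.

(b) Glue a joining $(X,V)$ to $(X,Y)$. Then $(V,Y)$ differs from $(X,Y)$ exactly where $V$ differs from $X$, and it has finite $I$ by Lemma 1(i). For the other inequality, drop the second coordinate and use Lemma 1(i) again.

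(c) In a rearrangement, $X_{1..k}$ equals one of countably many vectors, each of law $P^k$. This gives the first statement.

For the converse, fix $k$, $q$ and $\varepsilon>0$. The joint law of $(X_{\le-q},X_{1..k})$ is within $\beta(q)$ of a law that is absolutely continuous with respect to $\mu:=\mathcal L(X_{\le-q})\times P^k$. Its $\mu$-singular part therefore has mass at most $\beta(q)$. So there are a constant $C$ and a set $G$, of probability at least $1-\beta(q)-\varepsilon$, on which the joint law is at most $C\mu$.

Divide time into periods, each made of a gap of length $q$ followed by a block of length $k$, with an independent uniform offset. Obtain $V$ by writing a fixed letter $x_*$ over every gap, and over every block for which the corresponding shift of $G$ does not occur. Then
$$\Pr(V_0\ne X_0)\le q/k+\beta(q)+\varepsilon .$$
Given the offset and all values of $X$ before a period, the modified block of that period has law at most $CP^k+\delta_{x_*}^k$. The earlier modified blocks are functions of the conditioning variables. Multiplying these bounds gives $\mathcal L(V_{1..n})\le C_1^n\nu^n$ for a constant $C_1$ and $\nu=\frac12(P+\delta_{x_*})$. So $I(V)<\infty$. Now let $\varepsilon\to0$, $k\to\infty$ and $q\to\infty$, in this order.

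(d) We may assume that $P=N(0,1)$. Let $\Gamma_A$ be the covariance matrix of $(X_t)_{t\in A}$, let $\Gamma_n:=\Gamma_{\{1,\dots,n\}}$, and put $z:=\lambda\{f=0\}$.

*Upper bound.* Fix $c\in(0,1)$, and put $J=\{f\ge c\}$ and $R(s,t)=\int_Je^{i(s-t)\omega}d\lambda(\omega)$. There is a stationary random set $S\subset\mathbb Z$ with $\Pr(A\subset S)=\det R_A$ for all finite $A$, namely the determinantal process with symbol $\mathbb I_J$ [18]. Its density is $\lambda(J)$. Take it independent of $X$, and write $S_n=S\cap[1,n]$.

The matrix $\Gamma_A-cR_A$ is positive semidefinite. So for $A\subset\{1,\dots,n\}$,
$$\det\Gamma_A\ge c^{|A|}\det R_A\ge c^n\Pr(S_n=A).$$
Let $V_t=X_t$ on $S$ and $V_t=*$ elsewhere, and let $\nu=\frac12(P+\delta_*)$. The divergence of $N(0,\Gamma_A)$ from $P^{|A|}$ is $-\frac12\log\det\Gamma_A$, and the entropy of $S_n$ is at most $n\log2$. Hence
$$K(V_{1..n}\|\nu^n)\le n\log2-\tfrac12\mathbf E\log\det\Gamma_{S_n}\le n\log2+\tfrac n2\log\tfrac2c .$$
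Replacing $*$ by 0 shows that $\kappa(X)\le1-\lambda(J)$. Letting $c\to0$ gives $\kappa(X)\le z$.

*Lower bound.* Fix $\theta\in(0,1)$. Let $U_n\subset\mathbb R^n$ be spanned by the eigenvectors of $\Gamma_n$ with eigenvalues above $\theta$, so that
$$\mathbf E\operatorname{dist}(X_{1..n},U_n)^2\le\theta n .\tag{4}$$
The Szegő–Kolmogorov formula [12], which allows a singular part in the spectral measure, gives
$$\frac1n\log\det(\mathrm{Id}+\Gamma_n/\varepsilon)\to\int\log(1+f/\varepsilon)\,d\lambda$$
for every $\varepsilon>0$. Therefore
$$\limsup_n\frac{\dim U_n}n\le\lim_{\varepsilon\to0}\int\frac{\log(1+f/\varepsilon)}{\log(1+\theta/\varepsilon)}\,d\lambda=1-z,\tag{5}$$
the integrand being dominated by $\max(1,f/\theta)$.

Suppose that $\kappa(X)<z$. By Theorem 1 there are a matching and constants $M$ and $\eta>0$, none depending on $\theta$, such that
$$\Pr(0\in S,\ |\sigma(0)|\le M)\ge1-z+3\eta .$$
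With probability at least $\eta$, at least $(1-z+2\eta)n$ of the times $1,\dots,n$ are then matched with displacement at most $M$. Combine this with (4) and Markov's inequality. With probability at least $\eta/2$, there exist a set $A\subset\{1,\dots,n\}$ with $|A|\ge(1-z+2\eta)n$ and an injection $\sigma$ on $A$, with displacements at most $M$, such that
$$\operatorname{dist}\big((W_{\sigma(t)})_{t\in A},\,U_n^A\big)^2\le2\theta n/\eta .\tag{6}$$
Here $U_n^A$ is the coordinate projection of $U_n$ to $\mathbb R^A$.

For a fixed pair $(A,\sigma)$ and large $n$, the left side of (6) is a $\chi^2_r$ variable with $r\ge\eta n$, by (5). Since $\mathbf Ee^{-\chi_r^2/\theta}=(1+2/\theta)^{-r/2}$, the event (6) has probability at most $e^{2n/\eta}\theta^{\eta n/2}$. There are at most $(2M+2)^n$ pairs. For small $\theta$ the union bound tends to 0, a contradiction.

(e) For $u\ne v$ and $j\ge1$ we have $\Pr(W_v=\varphi^j(W_u))=0$. So the stationary set $S$ of any matching has at most one point, and is therefore empty. ∎

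## 6 Using i.i.d. methods on time series

For $x,y\in\mathcal X^n$, let $r(x,y)$ be the least fraction of entries of $x$ that must be replaced to make it a permutation of $y$. Call a sequence of statistics $F_n:\mathcal X^n\to\mathbb R$ *stable* if $F_n(x^n)-F_n(y^n)\to0$ whenever $r(x^n,y^n)\to0$.

**Theorem 4.** *If $\kappa(X)=0$, then $X$ can be coupled with an i.i.d. sequence $W$ of marginal $P$ so that*
$$r(X_{1..n},W_{1..n})\to0\quad\text{a.s.}$$
*Consequently, $F_n(X_{1..n})-F_n(W_{1..n})\to0$ a.s. for every stable sequence $F_n$. Also, for fixed $m$, the law of $m$ observations drawn without replacement from $X_{1..n}$ tends to $P^m$ in total variation.*

*Proof.* Take the rearrangement of Theorem 2. For every $M$,
$$n\,r(X_{1..n},W_{1..n})\le2M+\#\{1\le t\le n:|\sigma(t)-t|>M\}.$$
Apply the ergodic theorem and let $M\to\infty$. For the last statement, align the two samples by an optimal permutation and draw the same random positions from both. The two draws differ with probability at most $m\,\mathbf Er(X_{1..n},W_{1..n})$. ∎

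By the last statement, any algorithm with a guarantee for i.i.d. samples of size $m$ keeps it, with failure probability larger by $o(1)$, when it is run on a random subsample. Stable methods need no subsampling. Here are three examples.

- For a uniformly bounded class $\mathcal H$, the statistic $\sup_{h\in\mathcal H}|\frac1n\sum_th(x_t)-\mathbf E_Ph|$ is stable. So every such class that is Glivenko–Cantelli for i.i.d. samples from $P$ is Glivenko–Cantelli for $X$, whatever its VC dimension.
- The $L_1$ error of a kernel density estimate in $\mathbb R^d$ changes by at most $2/n$ when one point is replaced. So if $P$ has a density, the estimate is strongly consistent under the i.i.d. conditions $h_n\to0$ and $nh_n^d\to\infty$ of [6].
- In $[0,1]^d$ with $d\ge2$, adding or deleting $m$ points changes the length of the shortest path through a set by $O(m^{1-1/d})$. So the Beardwood–Halton–Hammersley theorem [4] holds for $X$. In particular, the counterexample of [3] has $\kappa>0$.

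We turn to classification. In the next theorem the labels may depend on the past and the future of the series in any jointly stationary ergodic way. We use a consequence of Stone's cone argument [8, Lemma 11.1]. There is a constant $\gamma_d$ such that, for every probability measure $\mu$ on $\mathbb R^d$, every $y$ and every $a>0$,
$$\mu\{x:\ \text{the closed ball with centre }x\text{ and radius }|x-y|\text{ has }\mu\text{-mass}\le a\}\le\gamma_d\,a .\tag{7}$$

**Theorem 5.** *Let $(X,Y)$ be stationary ergodic, where $Y_t\in\{0,1\}$, $X_t\in\mathbb R^d$ has a density, and $\kappa(X)=0$. Let $k=k_n\to\infty$ with $k/n\to0$. Then the error under $\mathcal L(X_0,Y_0)$ of the $k$-nearest-neighbour classifier trained on the first $n$ pairs tends a.s. to the Bayes error.*

*Proof.* Let $\eta(x)=\Pr(Y_0=1|X_0=x)$, and let $\eta_n$ be its $k$-nearest-neighbour estimate. It suffices to show that $\int|\eta_n-\eta|\,dP\to0$.

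By Theorems 3(b) and 4, there is an i.i.d. labelled sample whose symmetric difference $D_n$ with ours has size $o(n)$. Its estimate $\eta'_n$ satisfies $\int|\eta'_n-\eta|\,dP\to0$ a.s. [7, Theorem 1].

Let $C_x$ be the smallest closed ball centred at $x$ with $P(C_x)=2k/n$. Let $N(x)$ be the number of points of the i.i.d. sample in $C_x$, and $D(x)$ the number of points of $D_n$ in $C_x$. By (7),
$$\int D(x)/k\;dP\le2\gamma_d|D_n|/n\to0 .$$
The variable $\int|N(x)/k-2|\,dP$ has mean at most $\sqrt{2/k}$. By (7), it changes by at most $4\gamma_d/n$ when one point is replaced. So it tends to 0 a.s., by the bounded differences inequality.

Thus, outside a set of vanishing $P$-measure, $N(x)\ge3k/2$, $D(x)\le k/2$, and there are no distance ties. For such $x$ both sets of $k$ neighbours lie in $C_x$. The one with the smaller radius is contained in the other, apart from points of $D_n$. Hence $|\eta_n(x)-\eta'_n(x)|\le D(x)/k$, and the statement follows. ∎

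## 7 The three-sample problem and clustering

We can now carry out the reduction of [24] with the nearest-neighbour rule in place of empirical risk minimization. Let $\mathcal X=\mathbb R^d$. For each $k$, form examples in $\mathbb R^{dk}$ from a series in one of two ways.

- **Noisy windows:** $X_{j..j+k-1}+\zeta_j$. The $\zeta_j$ are centred isotropic Gaussian vectors with a fixed positive variance, drawn independently for every $j$, every $k$ and every series.
- **Plain windows:** $X_{t_j..t_j+k-1}$. Here $t_1=1$, and the increments $t_{j+1}-t_j$ are drawn independently and uniformly from $\{k,k+1\}$.

Given two samples, the shorter of length $l$, take the first $\lfloor l/(k+1)\rfloor$ examples from each. Let $e_k$ be the fraction of the pooled examples whose nearest neighbour comes from the other series. This is the leave-one-out error of the nearest-neighbour classifier, used as a two-sample statistic in [15]. With positive summable weights $w_k$, put
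$$\hat D:=\sum_{k<l}w_k\sqrt{(1-2e_k)_+},\qquad D:=\sum_{k\ge1}w_k\Big(\frac12\int\frac{(p_k-p'_k)^2}{p_k+p'_k}\Big)^{1/2},$$
where $p_k$ and $p'_k$ are the densities of one example from each series.

**Theorem 6.** *We have $\hat D\to D$ a.s. as $l\to\infty$ in each of the following cases.*

*(A) The windows are noisy, and the two series are stationary ergodic, with an arbitrary joint distribution.*

*(B) The windows are plain, and the two series are independent and stationary ergodic, each with a marginal density and $\kappa=0$.*

*In both cases $D$ is a metric on the process distributions considered. Hence, when based on $\hat D$, the three-sample test of [24] and its clustering algorithms for a known number of clusters a.s. make only finitely many errors.*

*Proof.* Fix $k$. We first show that the two sequences of examples are rearrangements of *independent* i.i.d. sequences $W$ and $W'$, with densities.

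In case (A), apply Lemmas 3 and 4 to the examples from the first series $X$, with $\mathcal G_t=\sigma(X,\zeta_{<t})$. The resulting $W$ is a function of $X$ and of auxiliary randomness, and it is independent of $X$. Construct $W'$ in the same way with fresh randomness. Given both series, $W$ and $W'$ are independent and have their unconditional laws. Hence they are independent.

In case (B), the sequence of windows is stationary. It is ergodic by the random ergodic theorem [16], because a set invariant under the shifts by $k$ and by $k+1$ is shift-invariant. Suppose that $V$ is joined to $X$ and $I(V)<\infty$. The windows of $V$ at the times $t_j$ differ from those of $X$ with probability at most $k\Pr(V_0\ne X_0)$. The first $n$ of them are disjoint and lie in $V_{1..n(k+1)}$, so their divergence from $\mathcal L(V_0)^{kn}$ is $O(n)$ by (1). Thus the sequence of windows of $X$ has $\kappa=0$, and a window has a density by Theorem 3(c). Apply Theorem 2 to each series separately.

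Now let $n$ be the number of examples taken from each series. Make an i.i.d. labelled sample of size $2n$ by tossing a fair coin $2n$ times and reading the next term of $W$ or $W'$ accordingly. By the proof of Theorem 4, it differs from the pooled examples in $o(n)$ points. By the Cover–Hart–Stone theorem [8, Theorem 5.4], its leave-one-out error has mean tending to
$$e=\int\frac{p_kp'_k}{p_k+p'_k}.$$

Almost surely there are no distance ties among the terms of $W$ and $W'$. Without ties, the cone argument bounds the number of points that have a given point as nearest neighbour by a constant depending only on the dimension. So adding or deleting one point changes the number of errors by a bounded amount. The bounded differences inequality gives a.s. convergence to $e$ for the i.i.d. sample, and hence $e_k\to e$ a.s. Since $1-2e=\frac12\int(p_k-p'_k)^2/(p_k+p'_k)$, dominated convergence in $k$ gives $\hat D\to D$.

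Each term of $D$ is a multiple of Le Cam's metric [17] between $p_k$ and $p'_k$. These densities determine the process distributions, since Gaussian convolution is injective. So $D$ is a metric. Eventually, then, any two samples with the same distribution are closer in $\hat D$ than any two with different distributions. This is the only property that the algorithms of [24] require. ∎

Plain windows do need some condition. If every value of a continuous i.i.d. sequence is written twice, then $\kappa=1/2$, and $e_1\to0$ even for two independent copies of the same series.

## 8 Speed of convergence

Theorem 4 comes with no rate. In particular, it does not make homogeneity testing possible: every ergodic series with a finite alphabet has $\kappa=0$, and for such series there is no consistent test [23]. When conditional densities are available, the one-sided form of the construction, which is the soft local time coupling of [22, 25], gives an explicit bound.

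**Theorem 7.** *In the setting of Lemma 3 with $B=X$, let $v^2:=\mathbf E\int g_0^2\,dP$. There is an i.i.d. sequence $W_1,W_2,\dots$ with marginal $P$ such that, for all $n$,*
$$\mathbf E\,r(X_{1..n},W_{1..n})\le\frac12\,\mathbf E\Big\|\frac1n\sum_{t=1}^ng_t-1\Big\|_{L_1(P)}+\frac{1+v}{2\sqrt n}.$$

*Proof.* Put $G_t=\sum_{j=1}^t\xi_jg_j$. For $t\ge1$, use $\ell_t(x,u)=G_{t-1}(x)+u\,g_t(x)$ in the proof of Lemma 3. By the ergodic theorem $G_t(x)\to\infty$, so (2) holds with the sum over $t\ge1$ and with $[0,\infty)$ in place of $\mathbb R$. The same martingale argument shows that the points $(X_t,\tau_t)$, $t\ge1$, form a Poisson process on $\mathcal X\times[0,\infty)$. Let $W$ list their first coordinates in increasing order of $\tau$.

Let $N$ be the number of points with $\tau\le n$. A point with index $t\le n$ is absent from the first $n$ terms of this list only if $\tau_t>n$, or if it is among the last $(N-n)_+$ points with $\tau\le n$. Since $N$ is Poisson with mean $n$, we have $\mathbf E(N-n)_+\le\sqrt n/2$. By (3), and because $\mathbf E\int G_n\,dP=n$,
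$$\mathbf E\,\#\{t\le n:\tau_t>n\}=\mathbf E\int(G_n-n)_+\,dP=\tfrac12\,\mathbf E\|G_n-n\|_{L_1(P)}.$$
Finally, the terms $(\xi_t-1)g_t$ are orthogonal, so $\mathbf E\|\sum_{t\le n}(\xi_t-1)g_t\|_{L_1(P)}\le v\sqrt n$. ∎

As an example, take the synthetic series of [24]. Each observation is drawn from one of two Gaussian laws, according to which half of the circle an irrational rotation is in. Let $\mathcal G_t$ contain the whole rotation and $X_{<t}$. Then $g_t$ is one of two densities whose sum is 2, so $v^2\le2$. If $\hat p_n$ is the frequency of visits to the first half, Theorem 7 gives
$$\mathbf E\,r(X_{1..n},W_{1..n})\le\mathbf E\big|\hat p_n-\tfrac12\big|+\frac{1+\sqrt2}{2\sqrt n}.$$
For almost every rotation angle the first term is $o(n^{-1/2})$, by the classical discrepancy estimate for rotations. So $n$ terms of this non-mixing series form an i.i.d. sample up to their order and an expected $O(\sqrt n)$ exceptions.
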